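\documentclass[10pt,conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Uh}{\hat{U}}
\newcommand\e{\epsilon}
\newcommand\snr{\textsc{snr}}
\newcommand\sdr{\textsc{sdr}}

\begin{document}

\title{The Cost of Progressive Joint Source-Channel Coding with Minimal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent, $k$ symbols at a time, across a Gaussian channel of
known SNR, and the receiver refines its estimate after each frame of $k$ channel
uses. Every frame obeys an average power constraint, and $F\ge0$ bits of
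noiseless feedback are available per channel use. We show that the loss with
respect to Shannon's bound is governed by $L=1+4^{-F}(\log\snr)/k$. For $n$
frames we determine the achievable distortion $n$-tuples up to a factor
depending only on~$n$ (if $F>0$, among codes whose signal-to-distortion ratio
after $m$ frames is at least $\snr^{m-1/2}$ for all $m\le n$). In particular,
with minimal delay and no feedback, a code that reaches the scaling
$\snr^m/(\log\snr)^{m-1}$ of repeated quantization at all times $m<n$ cannot
exceed it at time~$n$, whatever its structure. The smallest worst-case loss over
$n$ frames is of order $L^{\alpha_n}$, with an explicit exponent
$\alpha_n=n-\sqrt{2n}+O(1)$. If the transmission never ends, the best growth
factor of the signal-to-distortion ratio per frame is $\snr/L$, up to absolute
constants. The results hold for all $k$, $F$ and $\snr\ge1$.
\end{abstract}

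\section{Introduction}

This paper is about the progressive transmission of a Gaussian source across a
Gaussian channel. A single encoder is used, and the receiver should have a good
estimate of the source no matter when it stops listening. We ask how much is
lost in this task when the delay is limited.

The source $S$ consists of $k$ independent standard Gaussian symbols; minimal
delay means $k=1$. The channel is used in \emph{frames} of length~$k$,
\begin{equation*}
  Y_j=X_j+Z_j\in\R^k,\qquad j=1,2,\dots,
\end{equation*}
with iid standard Gaussian noise. Write $Y^j=(Y_1,\dots,Y_j)$. After frame~$j$
the receiver may return a message $\Phi_j$, a function of $Y^j$ with at most
$2^{kF}$ values. The case of main interest, $F=0$, is that of no feedback. A
\emph{code} consists of these functions and of measurable maps
$X_j=X_j(S,\Phi^{j-1})$ with $\E|X_j|^2\le kP$ for every~$j$. Thus $P$ is the
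SNR. It is known at both ends, and we assume $P\ge1$ throughout. Logarithms are
natural unless a base is shown.

The distortion and the signal-to-distortion ratio after $m$ frames are
\begin{equation*}
  D_m=\tfrac1k\,\E\bigl|S-\E[S|Y^m]\bigr|^2,\qquad \sdr_m=1/D_m .
\end{equation*}
Comparing the rate-distortion function with the capacity~\cite{CoverT} gives
\begin{equation}
  \label{eq:shannon}
  \tfrac k2\log\sdr_m\le I(S;Y^m)\le\tfrac{km}2\log(1+P),
\end{equation}
so the \emph{loss} $\Gamma_m=(1+P)^m/\sdr_m$ is at least~$1$. Any finite number
of losses can be brought close to~$1$ together by letting $k\to\infty$, since
the Gaussian source is successively refinable~\cite{EquitzC}. With perfect
feedback they all equal~$1$ already for $k=1$~\cite{SchalkwijkB}. We show that
between these extremes the losses are determined by
\begin{equation}
  \label{eq:L}
  L=1+\frac{\log P}{k\,4^F}.
\end{equation}

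\begin{theorem}
  \label{thm:region}
  For each $n$ there is a constant $C_n$ such that the following holds for all
  $k\ge1$, $F\ge0$ and $P\ge1$.
  \begin{enumerate}
  \item If the numbers $G_1,\dots,G_n\ge1$ satisfy
    \begin{equation}
      \label{eq:region}
      G_1G_2\cdots G_m\le L^m,\qquad m=1,\dots,n,
    \end{equation}
    then some code has $\sdr_m\ge C_n^{-1}G_m(P/L)^m$ for all $m\le n$.
  \item Given a code, let $G_j=\max\{1,\sdr_j(L/P)^j\}$. If $F=0$, or if
    $\sdr_j\ge P^{j-1/2}$ for all $j\le n$, then
    \begin{equation}
      \label{eq:converse}
      G_1G_2\cdots G_m\le C_nL^m,\qquad m=1,\dots,n.
    \end{equation}
  \end{enumerate}
\end{theorem}

The two parts match, because \eqref{eq:converse} implies \eqref{eq:region} for
the numbers $\max\{1,G_j/C_n\}$. In words, each channel use carries about
$\frac12\log_2(P/L)$ bits that benefit all later estimates, and
$\frac12\log_2L$ further bits, each of which can benefit \emph{only one}
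estimate. (The asymptotic notation used next is explained in
Appendix~\ref{app:notation}.)

\begin{corollary}
  \label{cor:losses}
  For fixed $n$, the following hold uniformly in $k$, $F$ and $P\ge1$.
  \begin{enumerate}
  \item Every code has $\Gamma_1\cdots\Gamma_n\in\Omega(L^{n(n-1)/2})$, and
    some code has $\Gamma_m\in O(L^{m-1})$ for all $m\le n$.
  \item The infimum of $\max_{m\le n}\Gamma_m$ over all codes is in
    $\Theta(L^{\alpha_n})$, where
    \begin{equation*}
      \alpha_n=n+\frac12-\min_{r\in\{1,\dots,n\}}
      \Bigl(\frac r2+\frac nr\Bigr).
    \end{equation*}
  \item If $F=0$ and $j<m\le n$, every code has
    $\Gamma_j\Gamma_m\in\Omega(L^j)$.
  \end{enumerate}
\end{corollary}

The sequence $\alpha_n$ begins $0,\frac12,1,\frac53,\frac73,3$. For $n\ge2$, all
$n$ losses can therefore be kept bounded if and only if
$k4^F\in\Omega(\log P)$. Without feedback, this takes a delay of order $\log P$.
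With minimal delay, it takes $\frac12\log_2\log P-O(1)$ bits of feedback per
channel use as $P\to\infty$.

Since $C_n$ depends on $n$, a transmission that never ends needs a separate
argument. Let $\gamma^*$ be the supremum of $\liminf_{m\to\infty}\sdr_m^{1/m}$
over all codes.

\begin{theorem}
  \label{thm:infinite}
  There is an absolute constant $C$ such that, for all $k\ge1$, $F\ge0$ and
  $P\ge1$,
  \begin{equation*}
    C^{-1}P/L\le\gamma^*\le C\,P/L .
  \end{equation*}
\end{theorem}

Minimal-delay bandwidth expansion goes back to Shannon~\cite{Shannon}. Our
starting point is the work of Kleiner and Rimoldi~\cite{KleinerR2009}, who
showed that repeated quantization gives an SDR of order $P^n/(\log P)^{n-1}$ in
$n$ channel uses. They later proved that their encoder can do no better, and
asked whether another one can~\cite{KleinerR2010}. Taherzadeh and
Khandani~\cite{TaherzadehK} found the same scaling for the shift map of Chen and
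Wornell~\cite{ChenW}, and a corresponding converse for a class of hybrid
digital-analog codes.

These converses rely on the structure of the encoder. Indeed, for a uniform
source and a single~$n$, \cite[Theorem~8]{TaherzadehK} obtains a bounded loss by
protecting the source digits unequally. Bounds that apply to all codes but
consider one decoding time, such as that of Ingber et al.~\cite{IngberLZF},
can thus not be expected to produce the logarithm. Corollary~\ref{cor:losses}
shows in which sense it is nevertheless fundamental. Take $k=1$ and $F=0$. By
part~1, a code that matches the scaling of~\cite{KleinerR2009} at times
$1,\dots,n-1$ cannot beat it at time~$n$. By part~3, a code with bounded loss at
time~$n$ loses a factor of order at least $(\log P)^j$ at each earlier time~$j$.
The effect is distinct from the cost of an unknown SNR, which is studied
in~\cite{TaherzadehK,MaddahAliM}.

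The unending transmission of a real vector was studied for digital channels by
Como, Fagnani and Zampieri~\cite{ComoFZ}, who showed that the error can decay
exponentially without feedback. The problem is close to the anytime coding of
Sahai and Mitter~\cite{SahaiM}. The sphere-packing converses of
Pinsker~\cite{Pinsker} and Sahai~\cite{Sahai} for decoding with a fixed delay
assume that the bits reach the encoder one after another. Here the encoder knows
all digits of $S$ from the start and may send any of them early, so those
results do not give Theorem~\ref{thm:infinite}.

Several of our tools are borrowed. Constellations with growing gaps come
from~\cite{TaherzadehK}, and random Toeplitz tree codes are used as in Sukhavasi
and Hassibi~\cite{SukhavasiH}. Sending the receiver's integer decision error at
a large amplitude follows Gallager and Nakibo\u{g}lu~\cite{GallagerN}, and
feedback reduced by a modulo operation appears in Ben-Yishai and
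Shayevitz~\cite{BenYishaiS}. The converse uses the noisy copy of the source
introduced by Ozarow~\cite{Ozarow} and applied to broadcasting by Reznic et
al.~\cite{ReznicFZ}. It also uses a change of measure to atypically large noise,
as Grover et al.~\cite{GroverPS} do for another mean-squared error problem.

What is new, as far as we know, is the region~\eqref{eq:region}, the rate in
Theorem~\ref{thm:infinite}, and the argument behind both converses. That
argument shows that an accurate late estimate makes the fine detail used by an
early estimate redundant.

\section{Proposed Communication Scheme}
\label{sec:scheme}

This section proves part~1 of Theorem~\ref{thm:region}. Since $\sdr_m\ge1$ and
$G_m(P/L)^m\le P^m$, we may assume that $P$ exceeds a threshold depending only
on~$n$. Define
\begin{equation}
  \label{eq:phi}
  L_0=1+(\log P)/k,\qquad \phi=\lfloor\log_4(L_0/L)\rfloor .
\end{equation}
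Then $0\le\phi\le F$ and $L_0/4<4^\phi L\le L_0$. Further let
\begin{gather*}
  \mu=\lceil\log_4L\rceil,\qquad \lambda=\phi+\mu,\qquad
  f_j=\lfloor\log_4G_j\rfloor,\\
  a=\Bigl\lfloor\log_4\frac{P}{2^{18}nL_0}\Bigr\rfloor,\qquad
  B=\frac{\sqrt P}4,\qquad \rho=\sqrt{8nkL_0}.
\end{gather*}
Note that $2^\lambda\le2\sqrt{L_0}$. By~\eqref{eq:region},
\begin{equation}
  \label{eq:hall}
  f_1+\dots+f_m\le m\mu,\qquad m=1,\dots,n.
\end{equation}
As $L\le L_0\le1+\log P$, we may assume $a\ge n\mu$ and $8\sqrt{L_0}\le B$. If
$\phi\ge1$, then $L_0\ge4$ and hence $kL_0\le2\log P$, so in that case we may
also assume $B\ge8\rho$.

Each source symbol $S_r$, $r=1,\dots,k$, is first mapped to
$U_r=\frac12+\frac1\pi\arctan S_r\in(0,1)$. It is enough to estimate these
numbers.

\begin{lemma}
  \label{lem:compander}
  If $\Uh_1,\dots,\Uh_k$ are functions of $Y^m$ with
  $\E(U_r-\Uh_r)^4\le\delta^4$ for all $r$, then $D_m\le c\,\delta^2$, where $c$
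  is an absolute constant.
\end{lemma}
\begin{IEEEproof}
  See Appendix~\ref{app:compander}.
\end{IEEEproof}

\subsection{Encoder}

The input in frame $j$ has three layers,
\begin{equation}
  \label{eq:input}
  X_j=Be_{j-1}+c_j+\xi(v_j).
\end{equation}
We call them the correction, the coarse layer and the fine layer. The correction
is zero when there is no feedback.

\emph{Fine layer.} For an integer $v=\sum_{i=1}^\lambda b_i2^{i-1}$ with bits
$b_i$, let
\begin{equation*}
  \xi(v)=\sum_{i=1}^\lambda b_i(2^{i+1}-2)\in[0,8\sqrt{L_0}].
\end{equation*}
We say that $b_i$ occupies the \emph{slot} of \emph{level}~$i$.
In~\eqref{eq:input}, $v_j$ is a vector of $k$ such integers and $\xi$ acts on
each coordinate.

\begin{lemma}
  \label{lem:fine}
  Let $\xi(\hat v)$ be a constellation point nearest to $\xi(v)+z$. Then
  $|\hat v-v|\le|z|$, and $\hat v$ and $v$ agree in all slots of level $i>|z|$.
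\end{lemma}
\begin{IEEEproof}
  We have $(2^{i+1}-2)-\sum_{l<i}(2^{l+1}-2)=2i$. Hence $\xi$ increases in steps
  of at least~$2$, and two integers that differ in slot~$i$ have images at least
  $2i$ apart. Both claims follow from $|\xi(\hat v)-\xi(v)|\le2|z|$.
\end{IEEEproof}

\emph{Coarse layer.} Let $\Cb\subset[0,B)^k$ be a maximal set whose points are
at least $8\rho$ apart on the torus $\R^k/B\Z^k$. The balls of radius $8\rho$
around these points cover the torus, and each has volume at most
$(2\pi e\cdot64\rho^2/k)^{k/2}$. Therefore
\begin{equation*}
  |\Cb|\ge\Bigl(\frac{P}{2^{14}\pi e\,nL_0}\Bigr)^{k/2}\ge2^{ka},
\end{equation*}
and a codeword $c_j\in\Cb$ can carry $a$ bits for each source symbol.

\emph{Assignment of the digits.} The binary digits of $U_r$ are placed in the
codewords and in the $r$th coordinates of the $v_j$, in the same way for
every~$r$. Put
\begin{equation*}
  N_m=ma+(m-1)\phi,\qquad M_m=N_m+f_m+\phi .
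\end{equation*}
For $m=1,\dots,n$ in turn, form a set $A_m$ consisting of the $\phi$ lowest
slots of frame~$m$ and of $f_m$ unused slots of level above~$\phi$ in frames
$1,\dots,m$. This is possible by~\eqref{eq:hall}. Write the digits
$N_m+1,\dots,M_m$ into the slots of $A_m$ in order of nonincreasing level. Slots
in none of the sets hold zeros.

The codeword $c_1$ carries the digits $1,\dots,a$. For $j<n$, the codeword
$c_{j+1}$ carries those of the digits $N_j+1,\dots,N_{j+1}$ that are not in the
$\phi$ lowest slots of frame~$j$. There are exactly $a$ of them, because
$f_j\le a$ implies $M_j\le N_{j+1}$. The $f_j$ digits in the upper slots of
$A_j$ are thus sent a second time.

\emph{Correction.} The receiver will form an estimate $\hat v_j$ and feed back
$\hat v_j\bmod2^\phi$, which takes $k\phi\le kF$ bits. Each coordinate of $e_j$
is an integer of least absolute value that is congruent modulo $2^\phi$ to the
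same coordinate of $\hat v_j-v_j$. We set $e_0=0$. If $\phi=0$, all $e_j$
vanish.

\subsection{Decoder}

In frame $j$ the receiver finds the point $B\hat e_{j-1}+\hat c_j$ of
$B\Z^k+\Cb$ nearest to $Y_j$; if $\phi=0$, it searches only $\Cb$. In both cases
the set searched has minimum distance at least $8\rho$. The receiver subtracts
this point from $Y_j$ and obtains $\hat v_j$ by a nearest-neighbor decision in
each coordinate.

After frame $m$ it reads the digits $1,\dots,N_m$ from
$\hat c_1,\dots,\hat c_m$ and from $(\hat v_j-\hat e_j)\bmod2^\phi$, $j<m$. It
reads the digits $N_m+1,\dots,M_m$ from its decisions on the slots in $A_m$. All
later digits are set to zero. This defines $\Uh_r$.

\subsection{Error Analysis}

A standard Gaussian $Z$ satisfies $\E e^{Z^2/4}=\sqrt2$. Since
$kL_0=k+\log P$, Markov's inequality gives
\begin{equation}
  \label{eq:tail}
  \Pr[|Z_j|\ge\rho]\le2^{k/2}e^{-2nkL_0}\le P^{-2n}.
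\end{equation}
If $|Z_j|<\rho$, then $|\xi(v_j)+Z_j|<8\sqrt{kL_0}+\rho\le4\rho$. In this case
$\hat c_j=c_j$ and $\hat e_{j-1}=e_{j-1}$, and Lemma~\ref{lem:fine} applies to
each coordinate of $\hat v_j$, with $z$ the corresponding coordinate of $Z_j$.

We first check the power. By Lemma~\ref{lem:fine} and~\eqref{eq:tail},
$\E|e_j|^2\le k(1+4^\phi P^{-2n})\le2k$. The triangle inequality then yields
\begin{equation*}
  (\E|X_j|^2/k)^{1/2}\le\sqrt2B+B+8\sqrt{L_0}\le\sqrt P .
\end{equation*}

Now fix $r$ and $m$, and let $\zeta$ be the largest absolute value among the
$r$th coordinates of $Z_1,\dots,Z_n$. Suppose that $|Z_j|<\rho$ for all
$j\le n$. Then the first $N_m$ digits of $\Uh_r$ are correct. Each level has at
most $n$ slots, so the $s$th least significant digit in $A_m$ lies at a level of
at least $s/n$. By Lemma~\ref{lem:fine} it can be wrong only if $s\le n\zeta$.
Hence
\begin{equation*}
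  |U_r-\Uh_r|\le2^{-M_m}\Bigl(1+\sum_{1\le s\le n\zeta}2^{s-1}\Bigr)
  \le2^{-M_m+n\zeta}.
\end{equation*}
The error never exceeds~$1$, so by~\eqref{eq:tail}
\begin{equation}
  \label{eq:fourth}
  \E(U_r-\Uh_r)^4\le2^{-4M_m}\,\E2^{4n\zeta}+nP^{-2n}.
\end{equation}
The expectation on the right is finite and depends only on~$n$. From
$M_m=m(a+\phi)+f_m$ we get
\begin{equation*}
  \frac{G_m}4\Bigl(\frac{P}{2^{22}nL}\Bigr)^m\le4^{M_m}
  \le G_m\Bigl(\frac PL\Bigr)^m\le P^m .
\end{equation*}
The upper bound shows that \eqref{eq:fourth} is in $O(2^{-4M_m})$, so
$D_m\in O(4^{-M_m})$ by Lemma~\ref{lem:compander}. The lower bound then gives
part~1 of Theorem~\ref{thm:region}.

\section{Optimality of the Scheme}
\label{sec:converse}

\subsection{Coarsely Quantized Outputs}

Fix any code. For $1\le\Delta\le\sqrt P$ and $0<\tau\le1$, define
\begin{equation}
  \label{eq:TV}
  T=\bigl(\lfloor Y^m/\Delta\rfloor,\Phi^{m-1}\bigr),\qquad
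  V=S+\sqrt\tau\,W .
\end{equation}
The floor is taken in each coordinate, and $W$ is standard Gaussian in $\R^k$
and independent of everything else. Thus $T$ is a function of $Y^m$, and $V$
represents the source at resolution~$\tau$.

Two bounds follow from the fact that Gaussians maximize entropy. First, a point
drawn uniformly from the quantization cube of $Y^m$ has differential entropy
$H(\lfloor Y^m/\Delta\rfloor)+km\log\Delta$, and its power per coordinate is at
most $(\sqrt{1+P}+\Delta)^2\le6P$. Therefore
\begin{equation}
  \label{eq:HT}
  H(T)\le\frac{km}2\log\frac P{\Delta^2}+3km+k(m-1)F\log2 .
\end{equation}
Second, if $D_j\le\tau$, then $V$ can be estimated from $Y^j$ with mean-squared
error at most $2\tau$ per coordinate, so
\begin{equation}
  \label{eq:IV}
  I(V;Y^j)\ge\frac k2\log\frac1{2\tau}.
\end{equation}

The next lemma is the key to both converses. If $D_m$ is much smaller
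than~$\tau$, the decoder must withstand noise far above the typical level. It
can then also withstand coarse quantization of its input.

\begin{lemma}
  \label{lem:coarse}
  With $\e=e^{km\Delta^2}\sqrt{D_m/\tau}$,
  \begin{equation*}
    I(V;Y^m|T)\le k\Bigl(2+\frac\e2\log\frac1\tau\Bigr).
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  The values of $T$ partition $\R^{km}$ into countably many cells of diameter at
  most $r=\Delta\sqrt{km}$. Cells of volume zero have probability zero and are
  ignored. Given $S=s$, the density of $Y^m$ is
  \begin{equation*}
    p_s(y)=(2\pi)^{-km/2}e^{-|y-x(s,y)|^2/2},
  \end{equation*}
  where the input $x(s,y)$ depends on $y$ only through $\Phi^{m-1}$. It is
  therefore constant on each cell. For $y,y'$ in the same cell and
  $z=y-x(s,y)$,
  \begin{equation*}
    p_s(y)/p_s(y')\le e^{|z|r+r^2/2}\le e^{|z|^2/4+3r^2/2}.
  \end{equation*}

  Draw $Y'$ uniformly from the cell of $Y^m$, using fresh randomness. Given
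  $S=s$, its density $\bar p_s$ is the average of $p_s$ over each cell $K$. By
  Jensen's inequality,
  \begin{align*}
    \int\frac{\bar p_s^{\,2}}{p_s}
    &\le\sum_K\frac1{|K|}\int_K\int_K\frac{p_s(y)^2}{p_s(y')}\,dy\,dy'\\
    &\le e^{3r^2/2}\,\E e^{|Z^m|^2/4}=e^{3r^2/2}\,2^{km/2}\le e^{2r^2}.
  \end{align*}
  Let $\hat s(y)=\E[S|Y^m=y]$, and let $J$ be the indicator of the event
  $|S-\hat s(Y')|^2>k\tau$. With $Y^m$ in place of $Y'$, this event has
  probability at most $D_m/\tau$. The Cauchy--Schwarz inequality thus gives
  \begin{equation*}
    \eta=\Pr[J=1]\le e^{r^2}\sqrt{D_m/\tau}=\e .
  \end{equation*}

  Given $J=0$, the second moment of $V-\hat s(Y')$ is at most $2k\tau$. Given
  $J=1$, that of $V$ is at most $k/\eta+k\tau\le2k/\eta$. Consequently
  \begin{align*}
    h(V|T)&=h(V|T,Y')\le\log2+h(V|Y',J)\\
    &\le\log2+\frac k2\log(4\pi e\tau)+\frac{k\eta}2\log\frac1{\eta\tau}.
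  \end{align*}
  It remains to subtract $h(V|Y^m)\ge h(V|S)=\frac k2\log(2\pi e\tau)$ and to use
  $\eta\log(1/\eta)\le1$.
\end{IEEEproof}

\subsection{Accumulation of the Losses}

We now prove part~2 of Theorem~\ref{thm:region}. By~\eqref{eq:shannon},
$G_j\le(2L)^j$, so the claim is trivial if $L$ is below a threshold depending
on~$n$. Since $\log P\ge k(L-1)$, we may assume that
\begin{equation*}
  L\ge8n+1\quad\text{and}\quad L^n\le(1+\log P)^n\le\sqrt P .
\end{equation*}
Let $\Delta^2=(\log P)/(8nk)$. Then $1\le\Delta\le\sqrt P$ and
\begin{equation}
  \label{eq:LDelta}
  L\le16n\,4^{-F}\Delta^2 .
\end{equation}
Call an index $j$ \emph{good} if $\sdr_j\ge P^{j-1/2}$. Every $j$ with $G_j>1$
is good.

We keep track of the unused capacity
\begin{align*}
  \omega_j&=\tfrac{kj}2\log(1+P)-I(S;Y^j)\\
  &=\tfrac{kj}2\log\bigl(2\pi e(1+P)\bigr)-h(Y^j).
\end{align*}
It is nonnegative and nondecreasing in $j$, because each frame adds at most
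$\frac k2\log(2\pi e(1+P))$ to the entropy of the output.

\begin{lemma}
  \label{lem:step}
  Let $j<m\le n$ with $m$ good. If $F=0$ or $m=j+1$, then
  \begin{equation*}
    \omega_m-\omega_j\ge\frac k2\log\bigl(\sdr_j(L/P)^j\bigr)-O(k).
  \end{equation*}
\end{lemma}
\begin{IEEEproof}
  Use~\eqref{eq:TV} with $\tau=D_j$. By~\eqref{eq:shannon},
  $\tau\ge(2P)^{-j}$, so $D_m/\tau\le2^nP^{-1/2}$. Also
  $e^{km\Delta^2}\le P^{1/8}$. In Lemma~\ref{lem:coarse} we therefore have
  \begin{equation*}
    \e\log(1/\tau)\le2^{n/2}P^{-1/8}\,n\log(2P)\in O(1),
  \end{equation*}
  and hence $I(V;Y^j|T)\le I(V;Y^m|T)\in O(k)$. It follows that
  \begin{align*}
    h(Y^j|T)&=h(Y^j|T,V)+I(V;Y^j|T)\\
    &\le h(Y^j)-I(V;Y^j)+O(k).
  \end{align*}
  Given $T$, the last $m-j$ frames lie in a known cube of side~$\Delta$. Thus
  \begin{align*}
    h(Y^m)&=H(T)+h(Y^m|T)\\
    &\le H(T)+h(Y^j|T)+k(m-j)\log\Delta .
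  \end{align*}
  Combining the last two displays with \eqref{eq:HT} and~\eqref{eq:IV} gives
  \begin{align*}
    \tfrac2k(\omega_m-\omega_j)\ge{}&\log\sdr_j-j\log(P/\Delta^2)\\
    &-(m-1)F\log4-O(1).
  \end{align*}
  Under either hypothesis $(m-1)F=jF$, and \eqref{eq:LDelta} completes the
  proof.
\end{IEEEproof}

It suffices to prove \eqref{eq:converse} for those $m$ with $G_m>1$, since
$L\ge1$. Such an $m$ is good. For each $j<m$ with $G_j>1$, let $j'\le m$ be the
first good index after~$j$. If $F>0$, all indices are good by assumption, so
$j'=j+1$. Lemma~\ref{lem:step} thus applies to each pair $(j,j')$. The intervals
$(j,j']$ are disjoint and $\omega$ is nondecreasing, so
\begin{equation*}
  \omega_m\ge\frac k2\sum_{j<m}\log G_j-O(k).
\end{equation*}
On the other hand, \eqref{eq:shannon} gives
\begin{equation*}
  \omega_m\le\frac k2\log\Gamma_m\le\frac k2\log\frac{(2L)^m}{G_m}.
\end{equation*}
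This proves~\eqref{eq:converse}, and with it Theorem~\ref{thm:region}.

\subsection{The Optimal Scaling of the Losses}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:losses}]
  If some $j\le n$ has $\sdr_j<P^{j-1/2}$, then $\Gamma_j>\sqrt P$, which
  dominates any fixed power of $L\le1+\log P$. The lower bounds in parts 1 and~2
  then hold. For the lower bounds we may therefore use~\eqref{eq:converse},
  together with $G_j\ge\max\{1,L^j/\Gamma_j\}$.
  \begin{enumerate}
  \item Taking $m=n$ gives $L^{n(n+1)/2}\le C_nL^n\,\Gamma_1\cdots\Gamma_n$. For
    the existence claim, choose $G_j=L$ for all~$j$.
  \item Let $\Gamma=\max_{j\le n}\Gamma_j$. Keeping only the last $r$ factors
    in~\eqref{eq:converse} with $m=n$ gives
    $L^{rn-r(r-1)/2}\le C_nL^n\Gamma^r$. The best $r$ yields the
    exponent~$\alpha_n$. Conversely, choose $G_j=L^{(j-\alpha_n)^+}$. For any
    $\alpha$,
    \begin{equation*}
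      \sum_{j\le m}(j-\alpha)^+
      =\max_{0\le r\le m}\Bigl(r(m-\alpha)-\frac{r(r-1)}2\Bigr),
    \end{equation*}
    and this is at most $m$ exactly when $\alpha\ge\alpha_m$. Since $\alpha_m$
    is nondecreasing in $m$, \eqref{eq:region} holds.
  \item Keep only the factors $G_j$ and $G_m$ in~\eqref{eq:converse}.
  \end{enumerate}
\end{IEEEproof}

\section{Unending Transmission}
\label{sec:infinite}

This section proves Theorem~\ref{thm:infinite}.

\subsection{Encoder}

For the lower bound we may assume that $P$ exceeds an absolute constant, since
$\gamma^*\ge1$. Keep $L_0$ and $\phi$ from~\eqref{eq:phi} and let $q=2^\phi$, so
that $q^2L\ge L_0/4$. Choose a prime $p$ between $\sqrt P/6$ and $\sqrt P/3$. For
large $P$ we have $p^2\ge L_0$.

For $w\in\Fp^d$ define
\begin{equation*}
  \|w\|^2=\min\bigl\{|x|^2/L+|x'|^2:\ qx+x'\equiv w\bigr\},
\end{equation*}
where $x,x'\in\Z^d$ and the congruence is modulo~$p$. Then $\|\cdot\|$ is
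symmetric and obeys the triangle inequality, and its square is additive over
coordinates. The number of $w$ with $\|w\|\le50\sqrt d$ is at most
\begin{equation*}
  \sum_{x,x'\in\Z^d}\exp\Bigl\{d-\frac{|x|^2/L+|x'|^2}{50^2}\Bigr\}
  \le(A\sqrt L)^d,
\end{equation*}
with $A=e(1+50\sqrt\pi)^2$. Here we used
$\sum_{i\in\Z}e^{-i^2/s}\le1+\sqrt{\pi s}$. Let
$\beta=\lfloor p/(6A\sqrt L)\rfloor$, which is at least~$2$ for large~$P$.

In this subsection and the next, $t=1,2,\dots$ indexes single channel uses. Let
$b_{(j-1)k+r}$ be the $j$th digit of $U_r$ in base~$\beta$, and put
\begin{equation*}
  c_t=\sum_{s\le t}g_{t-s}b_s\bmod p\ \in\{0,\dots,p-1\}.
\end{equation*}

\begin{lemma}
  \label{lem:tree}
  There exist $g_0,g_1,\ldots\in\Fp$ with the following property. If two digit
  sequences first differ at position~$t$, then for every $d\ge1$ the difference
  $w$ of their code sequences on positions $t,\dots,t+d-1$ satisfies
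  $\|w\|>50\sqrt d$.
\end{lemma}
\begin{IEEEproof}
  Choose the $g_i$ independently and uniformly. Apart from the $g_i$, the vector
  $w$ depends only on the $d$ digit differences at these positions, for which
  there are at most $(2\beta)^d$ possibilities. The first difference is nonzero
  modulo~$p$, so $w$ is the image of $(g_0,\dots,g_{d-1})$ under an invertible
  triangular map. It is thus uniform on $\Fp^d$. The property fails with
  probability at most $\sum_{d\ge1}(2\beta A\sqrt L/p)^d\le\frac12$.
\end{IEEEproof}

The encoder sends the integer $X_t=pe_{t-k}+c_t$, where $e_t=0$ for $t\le0$. The
receiver rounds its observation to the nearest integer $\bar Y_t=X_t+E_t$, so
that $|E_t|\le2|Z_t|$. It feeds back $\bar Y_t\bmod q$ at the end of the frame.
From this the encoder computes $e_t$, an integer of least absolute value
congruent to $E_t$ modulo~$q$. Since $|e_t|\le2|Z_t|$, we have
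$\E X_t^2\le(3p)^2\le P$.

\subsection{Decoder and Error Analysis}

After $m\ge2$ frames, the receiver computes for $t\le N=k(m-1)$
\begin{equation*}
  y_t=\bar Y_t-\lfloor\bar Y_{t+k}/p\rfloor\equiv c_t+qx_t+x_t'\pmod p,
\end{equation*}
where $x_t=(E_t-e_t)/q$ and $x_t'=-\lfloor(c_{t+k}+E_{t+k})/p\rfloor$. We have
$|x_t|\le4|Z_t|/q$ and $|x_t'|\le1+2|Z_{t+k}|/p$, and therefore
\begin{equation}
  \label{eq:effective}
  \|y_t-c_t\|^2\le2+(64Z_t^2+8Z_{t+k}^2)/L_0 .
\end{equation}
The receiver chooses the $N$ digits whose code sequence is nearest to
$(y_1,\dots,y_N)$ with respect to $\|\cdot\|$, and forms the $\Uh_r$ from them.

Suppose that the first wrong digit is at position $N-d+1$. By
Lemma~\ref{lem:tree} and the triangle inequality, $\|y-c\|^2>625d$ on the last
$d$ positions. By~\eqref{eq:effective}, the squares of a fixed set of at most
$2d$ noise samples must then sum to more than $8L_0d$. This has probability at
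most
\begin{equation*}
  2^de^{-2L_0d}=(2e^{-2})^dP^{-2d/k}.
\end{equation*}
On this event $|U_r-\Uh_r|\le\beta^{-(m-2)+d/k}$, and the same bound with $d=0$
holds if no digit is wrong. As $\beta^2\le P$,
\begin{equation*}
  \E(U_r-\Uh_r)^4\le\beta^{-4(m-2)}\sum_{d\ge0}(2e^{-2})^d .
\end{equation*}
Lemma~\ref{lem:compander} now gives $\gamma^*\ge\beta^2\ge C^{-1}P/L$.

\subsection{Converse}

For the upper bound we use all dyadic quantizer steps together. The smaller the
step, the sooner Lemma~\ref{lem:coarse} takes effect, and the less the
corresponding output bits can contribute in the long run.

\begin{lemma}
  \label{lem:rate}
  If a code has $D_m\le e^{-Rm}$ for all large $m$, where $R\ge32k$, then
  $e^R\le C'4^FkP/R$ with an absolute constant $C'$.
\end{lemma}
\begin{IEEEproof}
  Let $\theta_i=4^{i+1}k/R$, and let $\ell\ge1$ be the largest integer with
  $\theta_\ell\le\frac12$. Then
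  \begin{equation}
    \label{eq:ell}
    \sum_{i=1}^\ell\theta_i\le\frac23,\qquad \frac R{32k}<4^\ell\le P,
  \end{equation}
  where the last inequality uses $R\le\log(1+P)$. Write
  $T_i^j=(\lfloor Y^j/2^i\rfloor,\Phi^{j-1})$ and $V_j=S+e^{-Rj/2}W$. For
  $i=1,\dots,\ell$ define
  \begin{align*}
    u_i(j)&=I(V_j;T_{i-1}^j|T_i^j),\\
    w_i(j)&=kj\log2-H(T_{i-1}^j|T_i^j).
  \end{align*}
  Passing from $T_i^j$ to $T_{i-1}^j$ reveals one bit per channel use, so
  $0\le w_i(j)\le kj\log2$.

  Let $j$ be large and $j\le(1-\theta_i)m$. Apply Lemma~\ref{lem:coarse} with
  $\Delta=2^i$ and $\tau=e^{-Rj}$. Then
  $\e\le\exp\{km4^i-R\theta_im/2\}\le e^{-m}$, so
  $I(V_j;Y^m|T_i^m)\le k(2+R)$. Hence
  \begin{align*}
    H(T_{i-1}^m|T_i^m)&\le k(m-j)\log2+H(T_{i-1}^j|T_i^m),\\
    H(T_{i-1}^j|T_i^m)&\le H(T_{i-1}^j|T_i^j,V_j)+k(2+R).
  \end{align*}
  Together these say that
  \begin{equation}
    \label{eq:uw}
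    u_i(j)\le w_i(m)-w_i(j)+k(2+R).
  \end{equation}

  Extend $u_i$ and $w_i$ to real arguments by rounding down, and let
  $\kappa=1+3\theta_i$. Since $(1-\theta_i)\kappa>1$, \eqref{eq:uw} holds with
  $j=\lfloor x\rfloor$ and $m=\lfloor\kappa x\rfloor$ for all $x$ beyond some
  $x_0\ge1$. Integrate it against $dx/x^2$ and substitute for $\kappa x$ in the
  first term on the right. As $x_1\to\infty$, this gives
  \begin{align*}
    \int_{x_0}^{x_1}\frac{u_i(x)}{x^2}\,dx
    &\le(\kappa-1)\int_{x_0}^{x_1}\frac{w_i(x)}{x^2}\,dx+O(1)\\
    &\le3\theta_ik(\log2)\log x_1+O(1).
  \end{align*}
  Sum over $i$ and use~\eqref{eq:ell}. Because $2\log2<2$, there are arbitrarily
  large $j$ with
  \begin{equation}
    \label{eq:usum}
    u_1(j)+\dots+u_\ell(j)\le2kj .
  \end{equation}

  Fix such a $j$ and drop it from the notation. By the chain rule,
  \begin{equation}
    \label{eq:chain}
    I(V;Y)=I(V;T_\ell)+\sum_{i=1}^\ell u_i+I(V;Y|T_0).
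  \end{equation}
  Since $V-S-Y$ is a Markov chain and $h(Y|T_0)\le0$,
  \begin{align*}
    I(V;T_\ell)&\le I(S;T_\ell)=H(T_\ell)-H(T_\ell|S),\\
    I(V;Y|T_0)&\le I(S;Y|T_0)\le H(T_0|S)-h(Z).
  \end{align*}
  The right-hand sides add up to $H(T_\ell)+H(T_0|T_\ell,S)-h(Z)$. The pair
  $(T_\ell,S)$ determines the feedback and the input~$X$. A uniform point in the
  unit quantization cube of $Y$ differs from $X$ by at most~$4$ in mean square
  per coordinate. Thus
  \begin{equation*}
    H(T_0|T_\ell,S)\le H(\lfloor Y\rfloor\,|\,X)\le h(Z)+kj\log2 .
  \end{equation*}
  Inserting this, \eqref{eq:HT}, \eqref{eq:IV} and~\eqref{eq:usum}
  into~\eqref{eq:chain} yields
  \begin{equation*}
    \frac k2(Rj-\log2)\le\frac{kj}2\log\frac{4^FP}{4^\ell}+6kj .
  \end{equation*}
  Letting $j\to\infty$ and using~\eqref{eq:ell} proves the lemma.
\end{IEEEproof}

Now let $\gamma=\liminf_m\sdr_m^{1/m}$ for some code. If $L\le65$, then
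$\gamma\le2P\le130P/L$. If $\gamma\le\sqrt P$, then $\gamma\le2P/L$, because
$L\le2\sqrt P$. Otherwise $\log P>64k$, and Lemma~\ref{lem:rate} applies to every
$R$ with $\frac12\log P\le R<\log\gamma$. It gives
\begin{equation*}
  \gamma\le\frac{2C'4^FkP}{\log P}=\frac{2C'P}{L-1}\le\frac{4C'P}L .
\end{equation*}
This completes the proof of Theorem~\ref{thm:infinite}.

\begin{remark}
  Let $k=1$, and suppose that the receiver must track the unstable state
  $\Lambda^mS$ with bounded mean-squared error. This requires
  $\gamma\ge\Lambda^2$, and $\gamma>\Lambda^2$ suffices. With perfect feedback
  the least SNR is $\Lambda^2-1$. By Theorem~\ref{thm:infinite}, without feedback
  it is of order $\Lambda^2\log\Lambda$ as $\Lambda\to\infty$, even though the
  encoder knows the whole trajectory in advance.
\end{remark}

\section{Conclusions}

The logarithmic loss of repeated quantization can be avoided at one decoding
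time. With minimal delay and no feedback, it cannot be avoided at two.
Theorem~\ref{thm:region} describes how the loss can be distributed over time and
how delay and feedback reduce it, and Theorem~\ref{thm:infinite} shows that in
the long run it amounts to dividing the SNR by~$L$.

All results hold up to constant factors, which we have not optimized. The
codebook $\Cb$ for large $k$ and the tree code are shown to exist, and we give no
efficient decoder for them. The exact value of $\gamma^*$ remains open. So does
the region with feedback when some $\sdr_j$ may fall below $P^{j-1/2}$.

\appendices

\section{Proof of Lemma~\ref{lem:compander}}
\label{app:compander}

Fix $r$ and write $S$, $U$, $\Uh$ for $S_r$, $U_r$, $\Uh_r$. Let $S'$ be a
conditionally independent copy of $S$ given $Y^m$, and let $U'$ be its image in
$(0,1)$. The minimum mean-squared error for $S$ equals $\frac12\E(S-S')^2$. The
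identity $\tan x-\tan y=\sin(x-y)/(\cos x\cos y)$ gives
\begin{equation*}
  (S-S')^2\le\pi^2(1+S^2)(1+S'^2)(U-U')^2 .
\end{equation*}
By H\"older's inequality,
\begin{equation*}
  \E(S-S')^2\le\pi^2\bigl(\E(1+S^2)^4\bigr)^{1/2}\bigl(\E(U-U')^4\bigr)^{1/2}.
\end{equation*}
The variables $U-\Uh$ and $U'-\Uh$ have the same law, so
$\E(U-U')^4\le16\delta^4$. Averaging over $r$ proves the lemma.
\hfill\IEEEQED

\section{Asymptotic Notation}
\label{app:notation}

We write $f\in O(g)$ if $|f|\le cg$, $f\in\Omega(g)$ if $f\ge cg$, and
$f\in\Theta(g)$ if both hold, each with some constant $c>0$. In
Corollary~\ref{cor:losses} and in Sections \ref{sec:scheme}
and~\ref{sec:converse}, these constants depend only on~$n$, and not on $k$, $F$,
$P$ or the code. In the proof of Lemma~\ref{lem:rate}, $O(1)$ denotes a term that
stays bounded as $x_1\to\infty$.

\begin{thebibliography}{99}

\bibitem{CoverT}
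T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}. Wiley,
1991.

\bibitem{EquitzC}
W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,''
\emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{SchalkwijkB}
J.~P.~M. Schalkwijk and L.~I. Bluestein, ``Transmission of analog waveforms
through channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.

\bibitem{Shannon}
C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE},
vol.~37, 1949.

\bibitem{KleinerR2009}
M.~Kleiner and B.~Rimoldi, ``Asymptotically optimal joint source-channel coding
with minimal delay,'' in \emph{Proc. IEEE Globecom}, 2009, arXiv:0904.1281.

\bibitem{KleinerR2010}
M.~Kleiner and B.~Rimoldi, ``A tight bound on the performance of a minimal-delay
joint source-channel coding scheme,'' arXiv:1001.2488, 2010.

\bibitem{TaherzadehK}
M.~Taherzadeh and A.~K. Khandani, ``Robust joint source-channel coding for
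delay-limited applications,'' arXiv:0805.4023, 2008.

\bibitem{ChenW}
B.~Chen and G.~W. Wornell, ``Analog error-correcting codes based on chaotic
dynamical systems,'' \emph{IEEE Trans. Commun.}, vol.~46, 1998.

\bibitem{IngberLZF}
A.~Ingber, I.~Leibowitz, R.~Zamir, and M.~Feder, ``Distortion lower bounds for
finite dimensional joint source-channel coding,'' in \emph{Proc. IEEE ISIT},
2008.

\bibitem{MaddahAliM}
M.~A. Maddah-Ali and S.~Mohajer, ``Few-shot channel-agnostic analog coding: A
near-optimal scheme,'' arXiv:2401.17419, 2024.

\bibitem{ComoFZ}
G.~Como, F.~Fagnani, and S.~Zampieri, ``Anytime reliable transmission of
real-valued information through digital noisy channels,'' \emph{SIAM J. Control
Optim.}, vol.~48, 2010.

\bibitem{SahaiM}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for
stabilization of a linear system over a noisy communication link, Part~I: Scalar
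systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Pinsker}
M.~S. Pinsker, ``Bounds of the probability and of the number of correctable
errors for nonblock codes,'' \emph{Probl. Peredachi Inf.}, vol.~3, 1967.

\bibitem{Sahai}
A.~Sahai, ``Why do block length and delay behave differently if feedback is
present?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{SukhavasiH}
R.~T. Sukhavasi and B.~Hassibi, ``Error correcting codes for distributed
control,'' arXiv:1112.4236, 2011.

\bibitem{GallagerN}
R.~G. Gallager and B.~Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and
Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{BenYishaiS}
A.~Ben-Yishai and O.~Shayevitz, ``Interactive schemes for the AWGN channel with
noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{Ozarow}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,''
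\emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{ReznicFZ}
Z.~Reznic, M.~Feder, and R.~Zamir, ``Distortion bounds for broadcasting with
bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{GroverPS}
P.~Grover, S.~Y. Park, and A.~Sahai, ``Approximately optimal solutions to the
finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans. Autom.
Control}, vol.~58, 2013.

\end{thebibliography}
\end{document}
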